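# The exact worst-case error exponent of constant-tuning distributed identification of MISO FIR systems under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed recursive estimator of Steentjes, Lazar and Van den Hof for multiple-input-single-output (MISO) finite impulse response (FIR) systems is analyzed for deterministic, bounded, persistently exciting inputs and white output noise. For a common constant tuning parameter, the worst-case exponent of the mean-square error is determined in closed form. It depends on the module orders, the tuning, and a margin that limits the correlation between the inputs. This gives necessary and sufficient conditions for consistency, and for the least squares rate $1/k$, on all inputs with a given margin. If no margin is prescribed and there are at least two modules and three parameters, every constant tuning diverges on some input. Preassigned time-varying tunings can come arbitrarily close to the rate $1/k$ on all these inputs. With noise and diagonal initial gain matrices, none attains it.

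## 1. Introduction

Identification of a dynamic network is commonly reduced to a collection of MISO problems (Van den Hof et al., 2013). For FIR modules and bounded, persistently exciting inputs, recursive least squares (RLS) solves each of them with mean-square error $O(1/k)$ after $k$ samples. It needs all inputs in one place, however, together with a dense gain matrix.

Distributed alternatives are of two kinds. In the first, every node estimates the same parameter vector. Convergence results are given by Mateos and Giannakis (2012) and Xie et al. (2021), while Liu and Li (2018) show that diffusion RLS can diverge. In the second kind, every node estimates only its own parameters. Steentjes et al. (2018) proposed such a scheme, in which each module keeps a local gain matrix and all modules share a scalar prediction error. Their Lyapunov analysis imposes an inequality on tuning parameters $\gamma_i(k)$ that involves the unknown estimation error. They suggest taking large constants, and leave open how large these must be and what rate results.

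Separate gain matrices for groups of parameters also occur in the decoupled Kalman filter (Puskorius and Feldkamp, 1991), in hierarchical least squares (Ding and Chen, 2005) and in echo cancellation (Hou et al., 2026). Vural et al. (2019) give sufficient conditions for stability, which require artificial process noise and gain matrices bounded away from zero. Pogorelyuk et al. (2019) prove stability of a block-diagonal filter for time-invariant, weakly coupled systems, and note that it is not guaranteed in general. We know of no earlier matching upper and lower bounds for the estimator considered here.

In this work, we determine how far its convergence guarantee can be taken. Let $n$ be the number of parameters, $c$ the normalized tuning constant and $\delta$ the input margin, as defined in Section 2. Suppose, for instance, that $c\ge1/2$ and that no module has more than half of the parameters. Then the worst-case mean-square error has exponent exactly
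$$\max\{0,\;n(\tfrac12-c\delta)\}-1 .$$
For $\delta=0$, the error norm can thus grow almost as fast as $k^{(n-2)/4}$, even without noise, and increasing $c$ does not lower this exponent. Theorem 3.1 covers all module orders and all $c>0$.

The upper bound divides the quadratic function of Steentjes et al. (2018) by suitable powers of the local determinants. The use of log-determinant increments follows Lai and Wei (1982). The lower bound uses an averaged differential equation, as in Ljung (1977). The input moves the error from module to module, and sinusoids of widely separated frequencies make this possible despite the shift structure of FIR regressors.

## 2. Preliminaries and problem formulation

We write $\|\cdot\|$ for the 2-norm, $\rho(\cdot)$ for the spectral radius and $\preceq$ for the semidefinite order. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Implied constants may depend on the input, the tuning, the noise variance and the initialization, but not on time.

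### 2.1 System and distributed estimator

Consider $m\ge2$ modules with $n_1,\dots,n_m\ge1$ parameters, $n:=\sum_i n_i$, and
$$y(t)=\varphi^\top(t)\theta^0+v(t),\qquad \varphi_i(t)=\operatorname{col}\big(u_i(t),\dots,u_i(t-n_i+1)\big),$$
where $\varphi=\operatorname{col}(\varphi_1,\dots,\varphi_m)$. The modules are numbered so that $n_1$ is largest. The input $u:\mathbb Z\to\mathbb R^m$ is deterministic. The noise is zero-mean and white, with variance $\sigma_v^2\ge0$. For $R\in\mathbb R^{n\times n}$, let $\mathcal D(R):=\operatorname{diag}(R_{11},\dots,R_{mm})$ be its block-diagonal part.

The estimator of Steentjes et al. (2018) is
$$
\begin{aligned}
\hat\theta_i(k+1)&=\hat\theta_i(k)+\alpha(k)\Sigma_i(k)\varphi_i(k+1)\big(y(k+1)-\varphi^\top(k+1)\hat\theta(k)\big),\\
\Sigma_i^{-1}(k+1)&=\Sigma_i^{-1}(k)+\gamma_i^{-2}(k)\varphi_i(k+1)\varphi_i^\top(k+1),\\
\alpha(k)&=\big(\sigma^2+\varphi^\top(k+1)\Sigma_B(k)\varphi(k+1)\big)^{-1}.
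\end{aligned}\tag{1}
$$
Here $\Sigma_B:=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ and $\sigma,\gamma_i(k)>0$. The initial values $\hat\theta(0)$ and $\Sigma_B(0)\succ0$ are deterministic.

The error $x:=\hat\theta-\theta^0$ satisfies
$$x(k+1)=F(k)x(k)+K(k)v(k+1),$$
with $K(k):=\alpha(k)\Sigma_B(k)\varphi(k+1)$ and $F(k):=I-K(k)\varphi^\top(k+1)$. Every $F(k)$ is invertible, since $\det F(k)=\sigma^2\alpha(k)$. The bias $\operatorname Ex(k)$ equals the noise-free error.

Unless stated otherwise, $\gamma_i(k)=\gamma$ is a common constant. With $c:=\gamma^2/\sigma^2$ and $P:=\gamma^2\Sigma_B^{-1}$, we then have
$$P(k+1)=P(k)+\mathcal D(\varphi\varphi^\top),\qquad K(k)=\frac{cP^{-1}(k)\varphi}{1+c\varphi^\top P^{-1}(k)\varphi},\tag{2}$$
where $\varphi=\varphi(k+1)$.

### 2.2 Problem formulation

**Definition 2.1.** Let $0\le\delta<1$. A bounded input belongs to $\mathcal U_\delta$ if there are an integer $T\ge1$ and $\mu>0$ such that
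$$R_k:=\sum_{t=k+1}^{k+T}\varphi(t)\varphi^\top(t)\succeq\delta\,\mathcal D(R_k)+\mu I\qquad\text{for all }k\ge0.$$

Thus $\mathcal U_0$ is the usual class of bounded, persistently exciting inputs, and each of its members belongs to $\mathcal U_\delta$ for some $\delta>0$. The margin $\delta$ restricts only the correlation between different modules. For two static modules, it keeps the modulus of the normalized input correlation on each window below $1-\delta$.

Two questions are addressed. Firstly, what is the best exponent for $\operatorname E\|x(k)\|^2$ that holds throughout $\mathcal U_\delta$? Secondly, can any preassigned tuning recover the RLS rate throughout $\mathcal U_0$?

## 3. Worst-case convergence analysis

Define
$$d:=1-2c,\qquad b:=2c(1-\delta),\qquad p:=\max\{n_1,n/2\},\qquad p':=n-p.$$
For $r,r'\ge0$, let $\lambda(r,r')$ be the largest eigenvalue of
$$H(r,r'):=\begin{pmatrix}dr&b\sqrt{rr'}\\ b\sqrt{rr'}&dr'\end{pmatrix}.$$
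The function $\lambda$ is continuous, symmetric and positively homogeneous. Set $\Lambda:=\max\{0,nd,\lambda(p,p')\}$, that is,
$$\Lambda=\max\Big\{0,\ nd,\ \tfrac12\Big(nd+\sqrt{d^2(p-p')^2+4b^2pp'}\Big)\Big\}.\tag{3}$$
If $n_1\le n/2$, this reduces to $\Lambda=n\max\{0,\,1-2c,\,\frac12-c\delta\}$.

**Theorem 3.1.** *Consider (1) with $m\ge2$ and a common constant $\gamma$, and let $0\le\delta<1$.*

*(a) For every $u\in\mathcal U_\delta$ and every initialization, $\operatorname E\|x(k)\|^2=O(k^{\Lambda-1})$. If $\Lambda>0$, then $\operatorname E\|x(k)\|^2=o(k^{\Lambda-1})$.*

*(b) For every $\eta>0$ there is $u\in\mathcal U_\delta$ such that, for every $\Sigma_B(0)$ and all $x(0)$ outside a proper subspace (depending on $\Sigma_B(0)$),*
$$\|\operatorname Ex(k)\|^2\ge k^{\Lambda-1-\eta}\qquad\text{for all sufficiently large }k.$$

Part (a) is proved in Section 3.1 and part (b) in Section 3.2.

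### 3.1 Upper bound

The following inequality compares the growth of $x^\top Px$ with the growth of the local determinants.

**Proposition 3.2.** *There are $w_i\ge0$ with $\sum_in_iw_i=\Lambda$ such that*
$$\mathcal D(R)-2cR\preceq\Big(\sum_iw_i\operatorname{tr}(P_i^{-1}R_{ii})\Big)P\tag{4}$$
*for all $P=\operatorname{diag}(P_1,\dots,P_m)\succ0$ and all symmetric $R$ with $R\succeq\delta\mathcal D(R)$.*

**Proof.** Let $\bar H$ be $H(p,p')$ with $b$ replaced by $\max\{b,|d|\}$. The largest eigenvalue of $H(p,p')$ increases with $b$, and equals $\max\{0,nd\}$ at $b=|d|$. Hence the largest eigenvalue of $\bar H$ is $\Lambda$. Since $\det\bar H\le0$, we have $\bar H\preceq\Lambda\zeta\zeta^\top$, where $\zeta$ is the corresponding positive unit eigenvector.

Evaluating both sides at $(Y_1/\sqrt p,\,Y_2/\sqrt{p'})$ gives
$$d(Y_1^2+Y_2^2)+2bY_1Y_2\le(a_1Y_1+a_2Y_2)^2\qquad(Y_1,Y_2\ge0),\tag{5}$$
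where $a_1=\zeta_1\sqrt{\Lambda/p}$ and $a_2=\zeta_2\sqrt{\Lambda/p'}$. By symmetry of the left side, (5) also holds with $a_1,a_2$ interchanged.

Put $w_1:=\min\{a_1,a_2\}^2$ and $w_i:=\max\{a_1,a_2\}^2$ for $i\ge2$. If $p=p'$, then $a_1=a_2$. Otherwise $n_1=p>p'$. In both cases,
$$\sum_in_iw_i\le pa_1^2+p'a_2^2=\Lambda.$$

We claim that, for all real $y_1,\dots,y_m$,
$$(d+b)\sum_iy_i^2-b\Big(\sum_iy_i\Big)^2\le\Big(\sum_i\sqrt{w_i}\,|y_i|\Big)^2.\tag{6}$$
This is clear if $d+b<0$. Otherwise, let $Y_1,Y_2$ be the sums of $|y_i|$ over the two sign classes, labelled so that $y_1$ does not contribute to $Y_2$. The left side of (6) is at most
$$(d+b)(Y_1^2+Y_2^2)-b(Y_1-Y_2)^2,$$
which is the left side of (5). Moreover, $\sqrt{w_1}Y_1+\sqrt{w_2}Y_2\le\sum_i\sqrt{w_i}|y_i|$. This proves (6).

Now let $C:=(R-\delta\mathcal D(R))/(1-\delta)\succeq0$. Then $\mathcal D(C)=\mathcal D(R)$ and
$$\mathcal D(R)-2cR=(d+b)\mathcal D(C)-bC.$$
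Both sides of (4) are linear in $C$, so it suffices to treat $C=gg^\top$. Given $x$, put $y_i=g_i^\top x_i$. The quadratic form of the left side of (4) is then the left side of (6). By the Cauchy–Schwarz inequality, the right side of (6) is at most $\big(\sum_iw_ig_i^\top P_i^{-1}g_i\big)x^\top Px$. This proves (4).

Finally, increasing $w_1$ preserves (4), so we can arrange that $\sum_in_iw_i=\Lambda$. ∎

**Proof of Theorem 3.1(a).** By Definition 2.1, all eigenvalues of $P=P(k)$ are of order $k$. Hence (2) gives $K(t)=cP^{-1}\varphi(t+1)+O(k^{-2})$ for $k\le t<k+T$, so that
$$x(k+T)=Ax(k)+\xi,\qquad A=I-cP^{-1}R_k+O(k^{-2}).$$
Here $\xi$ has zero mean, is uncorrelated with $x(k)$, and satisfies $\operatorname E\|\xi\|^2=O(k^{-2})$. Furthermore,
$$A^\top P(k+T)A=P+\mathcal D(R_k)-2cR_k+O(k^{-1}).\tag{7}$$

Choose $\epsilon>0$ with $\epsilon TP(k)/k\preceq\mu I$ for all $k\ge1$. Proposition 3.2 applies to $R_k-\epsilon TP/k$ and yields
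$$\mathcal D(R_k)-2cR_k\preceq\Big(\sum_iw_i\operatorname{tr}\big(P_i^{-1}(R_k)_{ii}\big)-\frac{\epsilon'T}{k}\Big)P,\qquad\epsilon':=(\Lambda-d)\epsilon.\tag{8}$$
We have $\epsilon'>0$. Indeed, $\Lambda\ge\max\{0,nd\}>d$ if $d\ne0$, and $\Lambda=b\sqrt{pp'}>0$ if $d=0$.

Define
$$V(k):=\operatorname E\,x^\top(k)P(k)x(k),\qquad\Psi(k):=k^{-\epsilon'}\prod_i(\det P_i(k))^{w_i}\asymp k^{\Lambda-\epsilon'}.$$
The scalar factor in (8) equals $\ln\Psi(k+T)-\ln\Psi(k)+O(k^{-2})$. Therefore (7) and (8) give
$$\frac{V(k+T)}{\Psi(k+T)}\le\big(1+O(k^{-2})\big)\frac{V(k)}{\Psi(k)}+O(k^{-1-\Lambda+\epsilon'}).$$

If $\Lambda>0$, decrease $\epsilon$ so that $\epsilon'<\Lambda$. The last term is then summable, and $V(k)=O(k^{\Lambda-\epsilon'})$. If $\Lambda=0$, summation gives $V/\Psi=O(k^{\epsilon'})$, so $V(k)=O(1)$. The result follows from $\operatorname E\|x(k)\|^2=O(V(k)/k)$. ∎

### 3.2 Lower bound

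#### Averaged error dynamics

Let $L\ge2$ be an integer. A *profile* is a bounded, piecewise continuous function $\bar R(t)\succeq0$ on $[1,L]$ with $\int_1^L\mathcal D(\bar R)\succ0$. Set
$$\bar P(t):=\frac1{L-1}\int_1^L\mathcal D(\bar R)+\int_1^t\mathcal D(\bar R),\tag{9}$$
so that $\bar P(L)=L\bar P(1)$. Let $M[\bar R]$ be the transition matrix from $1$ to $L$ of
$$\dot x=-c\,\bar P^{-1}(t)\bar R(t)x.\tag{10}$$

By Grönwall's inequality, $M[\bar R]$ is continuous in $\bar R$ for the $L^1$ norm. For an invertible block-diagonal matrix $S$, substitution gives
$$M[S\bar RS^\top]=S^{-\top}M[\bar R]S^\top.\tag{11}$$

The *covariance* of an $N$-periodic input is $N^{-1}\sum_{t=1}^N\varphi(t)\varphi^\top(t)$. Let $\mathcal C$ be the closure of the set of all such covariances. A profile is *realizable* if
$$\bar R=\delta\mathcal D(C)+(1-\delta)C$$
for some piecewise constant $C:[1,L]\to\mathcal C$.

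**Proposition 3.3.** *Let $\kappa\in\mathbb R$, and suppose that a realizable profile satisfies $\rho(M[\bar R])>L^\kappa$. Then there is $u\in\mathcal U_\delta$, with $\varphi(t)\neq0$ for all $t$, such that $k^{-\kappa}\|\operatorname Ex(k)\|\to\infty$ for every $\Sigma_B(0)$ and all $x(0)$ outside a proper subspace.*

**Proof.** See Appendix A.

#### Exciting two coordinates at a time

The blocks of a matrix in $\mathcal C$ are Toeplitz, so individual taps cannot in general be excited separately. We remove this obstacle by a change of basis.

Label the coordinates by $(i,j)$, $0\le j<n_i$, and attach to them the intervals $J_{ij}:=(j/n_i,(j+1)/n_i)$. Obtain intervals $\tilde J_{ij}$ by shifting the interior endpoints of module 1 slightly, leaving the other modules unchanged. Choose the shift so that all nonempty intersections remain nonempty, and no interior endpoint of module 1 is an endpoint for another module.

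Let $\mathcal G$ be the graph that joins $(i,j)$ and $(i',j')$ when $i\ne i'$ and $\tilde J_{ij}\cap\tilde J_{i'j'}\neq\emptyset$. This graph is connected. Indeed, consecutive coordinates of module 1 have a common neighbour in module 2, and every coordinate outside module 1 has a neighbour in module 1.

**Proposition 3.4.** *There are invertible block-diagonal matrices $S_h$, $0<h<1$, with the following property. For every $g\in\mathbb R^n$ supported on the two ends of an edge of $\mathcal G$, there are $C_h\in\mathcal C$ with $S_hC_hS_h^\top\to gg^\top$ as $h\to0$.*

**Proof.** Write $\tilde J_{ij}=(s_{ij},s_{i,j+1})$, and let $q^{-1}$ be the delay operator. Define $S_h$ by
$$(S_h\varphi(t))_{ij}=h^{\sum_{l=1}^j(s_{il}-1)}\,(1-q^{-1})^ju_i(t).\tag{12}$$
Its blocks are triangular with nonzero diagonal entries.

Let the edge join $(i,j)$ and $(i',j')$. Take $s\in\tilde J_{ij}\cap\tilde J_{i'j'}$, and choose $\omega\in(0,\pi)$ with $2\sin(\omega/2)=h^{1-s}$. At frequency $\omega$, the filter with index $(i,\nu)$ in (12) has gain
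$$h^{\sum_{l=1}^\nu(s_{il}-s)}.$$
The summands are negative for $l\le j$ and positive for $l>j$. As $h\to0$, the gain of filter $(i,j)$ therefore exceeds all other gains in module $i$ by a factor tending to infinity. The same holds for $(i',j')$ in module $i'$.

Choose $u_i$ and $u_{i'}$ as sinusoids of frequency $\omega$, with amplitudes and phases such that these two filters output $\sqrt2g_{ij}\cos\omega t$ and $\sqrt2g_{i'j'}\cos\omega t$. Set all other inputs to zero. Then
$$S_h\varphi(t)-\sqrt2\,g\cos\omega t\to0\qquad\text{uniformly in }t.$$
Let $C_h$ be the time average of $\varphi\varphi^\top$. It belongs to $\mathcal C$, because repeating a long input segment periodically alters at most $n$ regressors per period. Since $2\cos^2\omega t$ has time average one, the claim follows. ∎

#### Moving the error around the graph

Doubling every edge of $\mathcal G$ gives an Eulerian multigraph. Fix a closed walk that traverses every edge of $\mathcal G$ exactly twice, and number its steps $e=1,\dots,\ell$.

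Assign *rates* $r_e,r_e'\ge0$ to the two ends of each step. We call the rates *admissible* if, at every coordinate, the rates assigned to it sum to one.

**Proposition 3.5.** *If the rates are admissible and $2\kappa<\sum_e\lambda(r_e,r_e')-1$, then there are $L$ and a realizable profile with $\rho(M[\bar R])>L^\kappa$.*

**Proof.** By continuity of $\lambda$, we may perturb and renormalize the rates so that all are positive.

Divide $[1,L]$ into $\ell$ equal parts, and define a continuous diagonal matrix function $\bar P$, starting from $\bar P(1)=I$. On part $e$, let $s$ run linearly from $0$ to $\ln L$. The two entries of $\bar P$ belonging to step $e$ equal their values at the start of the part multiplied by $\exp(r_es)$ and $\exp(r_e's)$. The other entries stay constant. Admissibility gives $\bar P(L)=LI$.

Let $g(t)$ be supported on the ends of the current step. Its two entries are the square roots of the corresponding entries of $\dot{\bar P}(t)$, taken with opposite signs. Put
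$$\bar R:=\delta\mathcal D(gg^\top)+(1-\delta)gg^\top.$$
The two ends lie in different modules, so $\mathcal D(\bar R)=\dot{\bar P}$, and (9) holds.

Now set $z:=\bar P^{1/2}x$. On part $e$, equation (10) leaves all other coordinates of $z$ constant. The two active ones satisfy
$$\frac{\mathrm dz}{\mathrm ds}=\left[\frac12\begin{pmatrix}r_e&0\\0&r_e'\end{pmatrix}-c\begin{pmatrix}r_e&-(1-\delta)\sqrt{r_er_e'}\\-(1-\delta)\sqrt{r_er_e'}&r_e'\end{pmatrix}\right]z=\tfrac12H(r_e,r_e')z.\tag{13}$$

The symmetric matrix $H(r_e,r_e')$ has positive off-diagonal entries. Its largest eigenvalue is therefore simple and has a positive eigenvector. For large $L$, all four entries of $\exp(\frac12H\ln L)$ are at least $\epsilon L^{\lambda(r_e,r_e')/2}$, where $\epsilon>0$ does not depend on $L$.

The transition matrix $Z$ of $z$ over $[1,L]$ is thus a product of entrywise nonnegative matrices. The closed walk contributes at least $\epsilon^\ell L^{\sum_e\lambda(r_e,r_e')/2}$ to one diagonal entry of $Z$. The spectral radius of a nonnegative matrix is at least each diagonal entry. Since $M[\bar R]=L^{-1/2}Z$, we obtain $\rho(M[\bar R])>L^\kappa$ for large $L$.

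Fix such an $L$. Approximate $g$ by a piecewise constant function with the same supports. Then replace each of the finitely many values of $gg^\top$ by $S_hC_hS_h^\top$ from Proposition 3.4, with one common small $h$. By continuity, the strict inequality persists. By (11), removing $S_h$ leaves the spectral radius unchanged, and the resulting profile is realizable. ∎

**Proof of Theorem 3.1(b).** By Propositions 3.3 and 3.5, with $2\kappa=\Lambda-1-\eta$, it suffices to find admissible rates with $\sum_e\lambda(r_e,r_e')=\Lambda$.

We first choose $\pi_{ii'}\ge0$, $i\ne i'$, such that
$$\sum_{i'\ne i}\pi_{ii'}=n_i,\qquad\sum_{i<i'}\lambda(\pi_{ii'},\pi_{i'i})=\lambda(p,p').\tag{14}$$

- If $n_1>n/2$, take $(\pi_{1i},\pi_{i1})=(n_i/p')(p,p')$ for $i\ge2$, and set all other values to zero.
- If $n_1\le n/2$, divide a circle of circumference $n$ into half-open arcs of lengths $n_i$. Let $\pi_{ii'}$ be the length of the part of arc $i$ that is antipodal to arc $i'$. No arc contains two antipodal points, so $\pi$ is symmetric with row sums $n_i$.

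In both cases, (14) follows from the homogeneity of $\lambda$.

To the edge joining $(i,j)$ and $(i',j')$, assign the totals
$$(r,r')=|J_{ij}\cap J_{i'j'}|\,(\pi_{ii'},\pi_{i'i}).$$
At coordinate $(i,j)$, these sum to $|J_{ij}|\sum_{i'\ne i}\pi_{ii'}=1$. Any division of the totals between the two traversals of each edge is therefore admissible.

Dividing them equally gives $\sum_e\lambda(r_e,r_e')=\lambda(p,p')$, by (14). Dividing them as $(r,0)$ and $(0,r')$ gives $n\max\{d,0\}$, because $\lambda(r,0)=r\max\{d,0\}$. The larger of these two values is $\Lambda$. ∎

**Remark 3.6.** The lower bound uses nonstationary inputs, which may be very badly conditioned. Theorem 3.1 does not claim sharpness on a subclass with a prescribed window length and condition number.

**Remark 3.7.** Without process noise, and with the modules as groups, the decoupled Kalman filter uses the update $\Sigma_i\leftarrow\Sigma_i-\alpha\Sigma_i\varphi_i\varphi_i^\top\Sigma_i$. By the matrix inversion lemma, this is (1) with $\gamma_i^2(k)=\sigma^2+\sum_{j\ne i}\varphi_j^\top\Sigma_j\varphi_j$. These numbers are bounded, so $P:=\sigma^2\Sigma_B^{-1}$ has eigenvalues of order $k$. Hence (2) holds with $c=1$ and an additional term $O(1/k)$ in the recursion for $P$. The error terms in Section 3.1 and Appendix A absorb this term, so Theorem 3.1 also holds for that filter, with $c=1$.

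## 4. Limits of tuning

### 4.1 Constant tuning

Call the estimator *consistent on* $\mathcal U_\delta$ if $\operatorname E\|x(k)\|^2\to0$ for every $u\in\mathcal U_\delta$ and every initialization. Asymptotic unbiasedness and rates on $\mathcal U_\delta$ are understood in the same way.

**Corollary 4.1.** *Let $m\ge2$ and let $\gamma$ be a common constant.*

*(a) Consistency and asymptotic unbiasedness on $\mathcal U_\delta$ are each equivalent to $\Lambda\le1$. If $n_1\le n/2$, this condition reads*
$$\frac{\gamma^2}{\sigma^2}\ge\frac12-\frac1{2n}\qquad\text{and}\qquad\delta\,\frac{\gamma^2}{\sigma^2}\ge\frac12-\frac1n.$$

*(b) For all module orders, the rate $\operatorname E\|x(k)\|^2=O(1/k)$ holds on $\mathcal U_\delta$ if and only if $\delta\gamma^2/\sigma^2\ge1/2$.*

**Proof.** Part (a) follows from Theorem 3.1, whose $o(\cdot)$ bound covers the case $\Lambda=1$. By the same theorem, the rate in (b) holds exactly when $\Lambda=0$. This is equivalent to $H(p,p')\preceq0$, and hence to $d+b=1-2c\delta\le0$. ∎

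In particular, for two static modules the estimator is consistent on $\mathcal U_0$ exactly when $\gamma\ge\sigma/2$. No larger system admits such a guarantee, even with individual constants.

**Corollary 4.2.** *Let $m\ge2$ and $n\ge3$. For any constants $\gamma_1,\dots,\gamma_m>0$, there are $u\in\mathcal U_0$ and $\kappa>0$ such that $k^{-\kappa}\|\operatorname Ex(k)\|\to\infty$ for every $\Sigma_B(0)$ and all $x(0)$ outside a proper subspace.*

**Proof.** Put $c_i=\gamma_i^2/\sigma^2$, $P_i=\gamma_i^2\Sigma_i^{-1}$ and $\Gamma=\operatorname{diag}(c_iI_{n_i})$. Replace $c$ by $\Gamma$ in (10). The proofs of (11) and Proposition 3.3 are unchanged.

In Proposition 3.5, take $\delta=0$ and $z=\Gamma^{-1/2}\bar P^{1/2}x$. Then $M[\bar R]$ is similar to $L^{-1/2}Z$, and (13) holds with
$$H=\operatorname{diag}(r,r')-2\xi\xi^\top,\qquad\xi=\operatorname{col}\big(\sqrt{c_ir},\,-\sqrt{c_{i'}r'}\big).$$
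For $r,r'>0$, its off-diagonal entries are positive, so that proof applies to its largest eigenvalue. Testing $H$ on a vector orthogonal to $\xi$ shows that this eigenvalue is at least $\min\{r,r'\}$, strictly so if $r\neq r'$.

Use the equally divided rates constructed above. The sum of the largest eigenvalues is at least $n/2>1$ if $n_1\le n/2$. Otherwise it exceeds $p'\ge1$. In both cases, $\kappa>0$ can be chosen. ∎

**Remark 4.3.** Steentjes et al. (2018, Section 4) assume that the noise-free error is never orthogonal to the next regressor. The inputs above satisfy this assumption for almost every $x(0)$. Indeed, the regressors are nonzero and the $F(k)$ are invertible, so each time step excludes only a hyperplane. That assumption therefore does not prevent divergence.

### 4.2 Time-varying tuning

Gains of order $1/k$ are known to lose the optimal rate in stochastic approximation when their constant is too small for the problem; see, for example, Nemirovski et al. (2009). For (1), no preassigned tuning sequence avoids a loss, although the loss can be made arbitrarily small.

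**Theorem 4.4.** *Let $m\ge2$.*

*(a) Let $\sigma_v>0$ and let $\Sigma_B(0)$ be diagonal. For any preassigned positive sequences $\gamma_i(k)$, there are a periodic $u\in\mathcal U_0$ and an $x(0)$ with $\limsup_k k\operatorname E\|x(k)\|^2=\infty$.*

*(b) Let $\gamma_i(k)=\gamma(k)$ be nondecreasing and unbounded, with $\gamma^2(k)/\sqrt k$ nonincreasing for $k\geq1$. Then $\operatorname E\|x(k)\|^2=O(\gamma^2(k)/k)$ on $\mathcal U_0$.*

**Proof.** See Appendix B.

## 5. Numerical example

Divergence can be verified by hand for three static modules. Take $L=10^4$, $\delta=0$ and any $c\ge1$. On the three equal thirds of each interval $[L^j,L^{j+1})$, apply the constant inputs
$$(1,-1,0),\qquad(0,10,-1),\qquad(-10,0,10).$$
Up to a common factor, the diagonal of $\bar P$ passes through
$$(1,1,1),\quad(10^2,10^2,1),\quad(10^2,10^4,10^2),\quad(10^4,10^4,10^4).$$
By (13), each third acts on its two coordinates of $z$ as
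$$5\begin{pmatrix}1+10^{-4c}&1-10^{-4c}\\1-10^{-4c}&1+10^{-4c}\end{pmatrix}.$$

If all four entries were $5$, the full cycle would act on $(z_1+z_2,z_3)$ as $\left(\begin{smallmatrix}175&30\\150&25\end{smallmatrix}\right)$, which has spectral radius $100+\sqrt{10125}>200.6$. The actual entries are at least $0.9999\cdot5$. By monotonicity of the spectral radius on nonnegative matrices,
$$\rho(M)>0.9999^3\cdot2.006>2.$$

Now add a sufficiently small dither that cycles through the six signed coordinate directions. This adds a multiple of $I$ to the profile and makes the input persistently exciting. By the argument of Appendix A, the noise-free error then grows faster than $k^{0.075}$ for almost every initial estimate. By Theorem 3.1, the supremum of such exponents over $\mathcal U_0$ is $1/4$.

The example of Steentjes et al. (2018) has $n=102$, $n_i\le10$ and $c=10^6$. On $\mathcal U_0$, its worst-case mean-square exponent is $50$. It is consistent on $\mathcal U_\delta$ exactly when $\delta\ge\frac{25}{51}10^{-6}$, and has the RLS rate exactly when $\delta\ge\frac12 10^{-6}$. That tuning thus converges unless the inputs are very nearly collinear.

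## 6. Conclusions

For a common constant tuning, the worst-case mean-square exponent of the distributed estimator on $\mathcal U_\delta$ is $\Lambda-1$, with $\Lambda$ given by (3). This turns the requirement that $\gamma$ be large enough into a necessary and sufficient condition that does not involve the unknown error. With at least three parameters, every constant tuning diverges on some bounded, persistently exciting input. A slowly increasing tuning restores consistency on all such inputs, with a bound that exceeds the RLS rate by an arbitrarily slowly growing factor.

## Appendix A. Proof of Proposition 3.3

*The set $\mathcal C$.* Scaling inputs and concatenating long segments show that $\mathcal C$ is a convex cone, since each junction affects at most $n$ regressors. Well-separated impulses show that $I\in\mathcal C$. Averaging over the $2^m$ sign changes of the inputs shows that $\mathcal D(\mathcal C)\subseteq\mathcal C$. The finitely many values of $\bar R$ therefore belong to $\mathcal C$.

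Add a small multiple of $I$ to these values, and approximate the results by covariances. By continuity of $M$, we may assume that each value satisfies $\bar R-\delta\mathcal D(\bar R)\succ0$ and is the covariance of a periodic input without zero samples. Let $N$ be a common period, and write $M=M[\bar R]$.

*The input.* Extend the profile from $[1,L)$ by $\bar R(Lt)=\bar R(t)$, and put $\bar P(Lt)=L\bar P(t)$. Then $\dot{\bar P}=\mathcal D(\bar R)$, and the eigenvalues of $\bar P(t)$ are of order $t$. Equation (10) has transition matrix $M$ on every interval $[L^j,L^{j+1}]$.

At time $t\ge1$, apply the periodic input associated with $\bar R(t)$. For $t\le0$, use any one of these inputs. Every window of length $T\geq2$ contains $O(\log T)$ switches, uniformly in its position. Hence, uniformly in $k$,
$$\sum_{t=k+1}^{k+T}\varphi\varphi^\top=\int_{k+1}^{k+T+1}\bar R+O(\log T).$$
Taking $T$ large proves that $u\in\mathcal U_\delta$. The same estimate gives $P(k)=\bar P(k)+O(\log k)$, and so
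$$K(k)=c\bar P^{-1}(k)\varphi(k+1)+O(k^{-2}\log k).$$

*Averaging.* Divide $[L^j,L^{j+1}]$ into blocks of length $N$ and a remainder. On a full block that starts at $k$ and is unaffected by a switch, the discrete transition matrix and that of (10) both equal
$$I-cN\bar P^{-1}(k)\bar R(k)+O(jL^{-2j}).$$
On the $O(1)$ other blocks, both equal $I+O(L^{-j})$. There are $O(L^j)$ factors, each of the form $I+O(L^{-j})$, so all partial products are uniformly bounded. Telescoping yields
$$M_j:=F(L^{j+1}-1)\cdots F(L^j)=M+O(jL^{-j}).$$

*Growth.* We use a standard invariant-cone argument. Choose $L^\kappa<\rho_1<\rho_2<\rho(M)$, with $\rho_1$ larger than every eigenvalue modulus other than $\rho(M)$. Split $\mathbb R^n=X_+\oplus X_-$ into $M$-invariant subspaces, where $X_+$ belongs to the eigenvalues of maximal modulus. Choose norms such that $|Mx_+|\ge\rho_2|x_+|$ and $|Mx_-|\le\rho_1|x_-|$, and use their maximum on $\mathbb R^n$.

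For $j\ge j_0$, the norm of $M_j-M$ is at most some $\epsilon<(\rho_2-\rho_1)/2$. Then $M_j$ preserves the cone $|x_+|\ge|x_-|$ and expands its vectors by at least $\rho_2-\epsilon$. A noise-free solution that lies outside the cone at all times $L^j$, $j\ge j_0$, is $O((\rho_1+\epsilon)^j)$.

The initial values of all solutions with this last bound form a subspace. It is proper because the $F(k)$ are invertible. Every other solution enters the cone, and satisfies $L^{-j\kappa}\|x(L^j)\|\to\infty$. Finally, $\|x(L^{j+1})\|=O(\|x(k)\|)$ uniformly for $L^j\le k\le L^{j+1}$, which gives the claim for all $k$. ∎

## Appendix B. Proof of Theorem 4.4

*(a)* Let $N=mn$, and let $r\ge3$ be an integer. In frame $l\in\mathbb Z$, set
$$u_1(lN+1)=1,\qquad u_2(lN+1)=s_l,\qquad u_i\big(lN+1+(i-2)n\big)=1\quad(i\ge3),$$
and let all other samples be zero. Here $s_l=1$ if $r$ divides $l$, and $s_l=-1$ otherwise. This input is periodic and its regressors span $\mathbb R^n$, so it belongs to $\mathcal U_0$.

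The matrix $\Sigma_B$ remains diagonal and does not depend on $r$. The pair $\chi$ of first-tap errors of modules 1 and 2 changes once per frame, according to
$$\chi\leftarrow\begin{pmatrix}1-f_1&-s_lf_1\\-s_lf_2&1-f_2\end{pmatrix}\chi+\begin{pmatrix}f_1\\s_lf_2\end{pmatrix}v,\qquad f_i(l)=\frac{\varsigma_i(l)}{\sigma^2+\varsigma_1(l)+\varsigma_2(l)}.\tag{15}$$
Here $\varsigma_i(l)>0$ is the first diagonal entry of $\Sigma_i(lN)$. The sequences $\varsigma_i$ and $f:=f_1+f_2$ are nonincreasing.

If the mean-square error for $r=3$ is not $O(1/k)$, we are done. Suppose that it is. We first show that $f(l)=O(1/l)$.

The most recent noise term in (15) forces $f(l)\to0$. Consider a late run of frames $l,\dots,l'$ with $\frac1{10}\le\sum f\le\frac15$. Each matrix in (15) is within $\sqrt2f$ of $I$. Their partial products over the run therefore have smallest singular value at least $1/2$. The mean-square error after frame $l'$ is thus at least
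$$\frac{\sigma_v^2}{8}\sum_{t=l}^{l'}f^2(t)\ge\frac{\sigma_v^2}{800\,(l'-l+1)}.$$
Every such run consequently has length at least a fixed positive multiple of $l$. Splitting $l,\dots,2l$ greedily into these runs gives $\sum_{t=l}^{2l}f(t)=O(1)$. By monotonicity, $f(l)\le B/l$ for a constant $B$ that does not depend on $r$.

Now take $r>\max\{3,4B\}$. The matrices in (15) with $s_l=-1$ are row-stochastic. Since $f\to0$, we have $f_i=(1+o(1))\varsigma_i/\sigma^2$.

Let $r$ divide $l$. The product of the matrices for frames $l-2$ and $l-1$ has off-diagonal entry at least $(2-o(1))f_i(l)$ in row $i$. For large $l$, multiplying it on the left by the matrix for frame $l$ therefore gives a nonnegative matrix. Its row sums are $1-2f_i(l)\ge1-2B/l$.

By invertibility, choose $x(0)$ so that $\operatorname E\chi=(1,1)^\top$ just after a sufficiently late frame $j_0r$. After frame $jr$, both entries of $\operatorname E\chi$ are at least
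$$\prod_{\nu=j_0+1}^{j}\Big(1-\frac{2B}{\nu r}\Big)\asymp j^{-2B/r}.$$
Since $4B/r<1$, the squared bias is not $O(1/k)$.

*(b)* Put $g_k:=\gamma^2(k)/k$, which tends to zero. The assumptions give
$$\gamma^{-2}(k)\le\gamma^{-2}(t)\le\gamma^{-2}(k)\sqrt{k/t}\qquad(1\le t\le k).$$
Boundedness and persistent excitation then imply that all eigenvalues of $\Sigma_B(k)$ are of order $g_k$.

The transition matrix over a window of length $T$ is $A=I-\sigma^{-2}\Sigma_B(k)R_k+O(g_k^2)$. Hence, for some $\epsilon>0$ and all large $k$,
$$A^\top\Sigma_B^{-1}(k+T)A=\Sigma_B^{-1}(k)-2\sigma^{-2}R_k+O\big(g_k+\gamma^{-2}(k)\big)\preceq(1-\epsilon g_k)\Sigma_B^{-1}(k).$$
Thus $W(k):=\operatorname E\,x^\top(k)\Sigma_B^{-1}(k)x(k)$ satisfies
$$W(k+T)\le(1-\epsilon g_k)W(k)+O(g_k).$$
It follows that $W$ is bounded, and $\operatorname E\|x(k)\|^2=O(g_k)$. ∎

## References

Ding, F. and Chen, T. (2005). Hierarchical least squares identification methods for multivariable systems. *IEEE Transactions on Automatic Control*, 50.

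Hou, R., Zhang, C., and Diao, Y. (2026). A regularized block diagonal RLS algorithm for acoustic echo cancellation. arXiv:2608.20693.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.

Liu, Z. and Li, C. (2018). When adaptive diffusion algorithm converges to true parameter? arXiv:1810.00294.

Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 22.

Mateos, G. and Giannakis, G.B. (2012). Distributed recursive least-squares: stability and performance analysis. *IEEE Transactions on Signal Processing*, 60.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19.

Pogorelyuk, L., Rowley, C.W., and Kasdin, N.J. (2019). An efficient approximation of the Kalman filter for multiple systems coupled via low-dimensional stochastic input. arXiv:1911.10443.

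Puskorius, G.V. and Feldkamp, L.A. (1991). Decoupled extended Kalman filter training of feedforward layered networks. *Proceedings of the International Joint Conference on Neural Networks*, 771–777.

Steentjes, T.R.V., Lazar, M., and Van den Hof, P.M.J. (2018). A recursive estimation approach to distributed identification of large-scale multi-input-single-output FIR systems. arXiv:1807.08141.

Van den Hof, P.M.J., Dankers, A., Heuberger, P.S.C., and Bombois, X. (2013). Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica*, 49.

Vural, N.M., Ilhan, F., and Kozat, S.S. (2019). Stability of the decoupled extended Kalman filter learning algorithm in LSTM-based online learning. arXiv:1911.12258.

Xie, S., Zhang, Y., and Guo, L. (2021). Convergence of a distributed least squares. *IEEE Transactions on Automatic Control*, 66.
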